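# Stability Limits of the Chessboard Structure for Pulse-Coupled Oscillators with a Non-Monotone Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decreasing phase response curve is known to stabilize the chessboard structure in a ring of pulse-coupled oscillators. We determine how far this hypothesis can be relaxed, apart from a thin strip of parameters. The answer involves two numbers, $C$ and $r$, built from the slopes of the curve at the two phases where pulses arrive. The chessboard is stable on every even ring if $C+r<1$ and either $r\le 6C/7$ or $r=C$. It is unstable on infinitely many rings if $C+r>1$ or $r>C$. In particular, $C+r=1$ is the exact boundary whenever neither slope is below $-3/5$. On the square lattice, by contrast, an arbitrarily small positive slope can destroy stability.

## 1. Introduction

Many rigorous results on pulse-coupled oscillators, starting with those of Mirollo and Strogatz [1], rest on a monotone phase response curve (PRC). For lattices, Díaz-Guilera, Arenas, Corral and Pérez [2] found that the chessboard, in which two sublattices fire alternately, is linearly stable for a decreasing PRC and unstable for an increasing one. However, many response curves have an extremum near the middle of the cycle, which is where an oscillator of the chessboard receives its pulses. One pulse may then meet a rising part of the curve and the other a falling part.

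The difficulty in this case is that the linearized return map depends on the order in which the pulses arrive. Timme, Wolf and Geisel [3,4] analyzed such order-dependent maps for the synchronous state of general networks, and proved stability when all matrix elements are nonnegative. Exact results for rings with one-way coupling and a linear PRC were obtained in [5]; there each unit has a single input and the ordering problem is absent. More general curves have been studied for synchrony and waves [6], and for cluster states under all-to-all coupling [7,8]. To our knowledge, no earlier work proves stability of the chessboard on all rings when the two slopes have opposite signs.

Here we prove it, up to the point where explicit growing modes appear, except in a thin strip of very steep responses. Bounds on eigenvalues cannot give this result: as soon as one slope is positive, some ordering of the pulses has an unstable matrix. We use instead a cubic Lyapunov function.

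Sect. 2 describes the model. In Sect. 3 we derive the return map near the chessboard and state the result. Sect. 4 contains the proof and an example in two dimensions, and Sect. 5 the conclusions.

## 2. The model

We use the phase description of [2]. Identical oscillators occupy the sites of a ring $\mathbb Z_L$, with $L\ge4$ even. Each phase grows at unit speed. On reaching $1$ it is reset to $0$, and the phases of the two neighbors jump according to
$$\phi\to J(\phi)=\phi+\Delta(\phi),$$
where $\Delta$ is the PRC. Two simultaneous pulses act as $J\circ J$. The coupling may be excitatory or inhibitory.

In the chessboard, one sublattice fires when the other is at a phase $\phi^*$ satisfying
$$J(J(\phi^*))=1-\phi^* .$$
We assume that $\phi^*$ and $\phi^{**}=J(\phi^*)$ lie in $(0,1)$ and that $\Delta$ is twice continuously differentiable near them. We also assume that the slopes $\Delta'^{*}=\Delta'(\phi^*)$ and $\Delta'^{**}=\Delta'(\phi^{**})$ exceed $-1$, as they always do in the model of [2].

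Throughout, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

## 3. The fixed point and its perturbations

### 3.1 Return map

Near the chessboard, site $i$ fires at the times $n\phi^*+x_n(i)$, with $i+n$ even and small delays $x_n(i)$. The pair $X_n=(x_{n-1},x_n)$ has one entry per site and determines all the phases just before round $n$. A common delay is only a shift in time, so we measure a perturbation by
$$\|X_n\|=\max X_n-\min X_n .$$
We call the chessboard *stable* if $\|X_n\|\le K\lambda^n\|X_1\|$ for all sufficiently small $\|X_1\|$, with $\lambda<1$. The constants and the neighborhood may depend on $L$. We call it *unstable* if arbitrarily small perturbations reach some fixed size.

Suppose that an oscillator fired with delay $x$ and its neighbors then fire with delays $s_1\le s_2$. Following its phase through the two jumps gives its next delay,
$$G(x,s_1,s_2)=s_2+1-\phi^*-J\big(J(\phi^*+s_1-x)+s_2-s_1\big). \tag{1}$$
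The gradient of $G$ at the origin is $(C,w_1,w_2)$, where
$$C=(1+\Delta'^{*})(1+\Delta'^{**})>0,\qquad w_1=-\Delta'^{*}(1+\Delta'^{**}),\qquad w_2=-\Delta'^{**}.$$
These three numbers add up to one, and $C$ is the constant of the same name in [2]. Define
$$r=-\min(w_1,w_2),\qquad p=\max(w_1,w_2)=1-C+r .$$
Thus $r>0$ exactly when at least one slope is positive.

If $w_1>w_2$ we replace all delays by their negatives, which exchanges $w_1$ and $w_2$. We may therefore take the gradient of $G$ to be $(C,-r,p)$. The linearized map is then
$$x_{n+1}(i)=C\,x_{n-1}(i)+p\max_\pm x_n(i\pm1)-r\min_\pm x_n(i\pm1). \tag{2}$$

### 3.2 The stability criterion

**Theorem.** *Under the assumptions of Sect. 2:*

*(a) If $C+r<1$, and either $r\le 6C/7$ or $r=C$, the chessboard is stable for every even $L\ge 4$.*

*(b) If $C+r>1$, it is unstable whenever $6$ divides $L$.*

*(c) If $r>C$, it is unstable for every even $L>2+2(1+r)/(r-C)$.*

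A strictly decreasing response, as in [2], corresponds to $r<0$.

**The side condition in (a) is automatic if both slopes are at least $-3/5$.** Indeed, suppose that $r>6C/7$. If $r=-w_1$, then $\Delta'^{*}>6$ and hence $C>14/5$. If $r=-w_2$, then $C\ge\frac25(1+r)$, which forces $r>12/23$. In both cases $C+r>1$. For such curves, $C+r=1$ is therefore the exact boundary of stability on all rings.

As an example, take $\Delta'^{**}=-1/4$. Monotonicity requires $\Delta'^{*}<0$, and the condition $C<1$ for uniform perturbations requires $\Delta'^{*}<1/3$. The true threshold is $\Delta'^{*}=1/6$.

The criterion has a simple form in the variable of [2] for which the coupling is constant. Let $g_0,g_1,g_2$ be the driving rates before, between and after the two pulses. Then $1+\Delta'^{*}=g_0/g_1$ and $1+\Delta'^{**}=g_1/g_2$. Negative slopes mean $g_0<g_1<g_2$, whereas $C+r<1$ means
$$g_0<\tfrac13(g_0+g_1+g_2)<g_2 .$$

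## 4. Stability of the chessboard

For (a) it suffices to treat the linearized map. Modulo common delays, (2) is Lipschitz and positively homogeneous, and the exact map differs from it by $O(\|X\|^2)$. If (2) is stable, some iterate of it contracts $\|\cdot\|$ by a factor $1/2$. The same iterate of the exact map then contracts by $3/4$ near the origin. Accordingly, Sects. 4.1–4.4 deal with (2) and assume $C+r<1$, which is equivalent to $p>2r$.

### 4.1 Two simple cases

*The case $r\le0$.* This is the usual averaging argument (compare [4]). All weights in (2) are nonnegative and $\theta=\min(C,p)>0$. Subtract $\min X_n$ from all delays. Later delays then stay in $[0,\|X_n\|]$, and each is at least $\theta$ times any of the three delays from which it is computed. Every entry of $X_{n+L}$ is linked to the largest entry of $X_n$ by at most $L$ such steps. Hence $\|X_{n+L}\|\le(1-\theta^L)\|X_n\|$.

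*The case $r=C$.* Here $p=1$ and $C<1/2$. Put $\chi(s)=s^++2s^-$, and let $N_n$ be the sum of $\chi\big(x_n(i\pm1)-x_{n-1}(i)\big)$ over the $L$ bonds. Then $\|X_n\|\le N_n\le2L\|X_n\|$.

Let $\alpha\ge\beta$ be the two differences $x_n(i\pm1)-x_{n-1}(i)$ at site $i$. Eq. (2) reads
$$x_{n+1}(i)=\max_\pm x_n(i\pm1)-C\beta ,$$
and the new differences on these two bonds are $\alpha-(1+C)\beta$ and $-C\beta$. We claim that
$$\chi(\alpha)+\chi(\beta)-\chi\big(\alpha-(1+C)\beta\big)-\chi(-C\beta)\ge(1-2C)|\beta| .$$
At $(\alpha,\beta)=(1,1),(1,0),(0,-1),(-1,-1)$ the left side equals $2-4C,\ 0,\ 1-2C,\ 4-2C$. Between consecutive rays the left side is concave and the right side is linear, which proves the claim.

During $L$ steps every $|\beta|$ is therefore at most $e=(N_n-N_{n+L})/(1-2C)$. Up to these errors each site copies its larger neighbor, so all entries of $X_{n+L}$ lie within $Le$ of $\max x_n$. Thus $N_{n+L}\le4L^2e$, and $N_n$ decays geometrically.

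### 4.2 A cubic Lyapunov function

There remains the main case, $0<r\le 6C/7$.

We first explain why the individual matrices do not help. Let $6$ divide $L$, and freeze the ordering in which the sites $i\equiv0\pmod 3$ have the smallest delays. For perturbations depending only on $i\bmod 3$, the difference between the other two classes obeys $\delta_{n+1}=C\delta_{n-1}-p\,\delta_n$. Since $1-p-C=-r<0$, this recursion has a root below $-1$. Stability can therefore hold only because the ordering changes.

We pass to the gradients $v_n(j)=x_n(j+1)-x_n(j-1)$, defined for $j+n$ odd. They satisfy $\sum_jv_n(j)=0$. With $f(v)=pv^++rv^-$, the last two terms of (2) can be written in two ways:
$$(1-C)x_n(i-1)+f(v_n(i))=(1-C)x_n(i+1)+f(-v_n(i)).$$
Use the first form at $i=j+1$ and the second at $i=j-1$, and subtract. This gives
$$b'=Cb+f(c)-f(-a), \tag{3}$$
where
$$a=v_n(j-1),\qquad b=v_{n-1}(j),\qquad c=v_n(j+1),\qquad b'=v_{n+1}(j).$$

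Introduce the constants
$$h=1-p=C-r,\qquad \kappa=h(1+r)^2,\qquad \eta=1-\kappa,\qquad \omega=3r+2r^2,\qquad B=3r/C^2 .$$
Our hypotheses now read $r>0$, $h+2r<1$ and $h\ge C/7$. Define
$$H(s)=B(s^+)^3+\eta(s^-)^3,\qquad W(\xi,\zeta)=(C\xi+r\zeta)^3+(h\omega-\kappa)\xi^3+(\omega-r)\zeta^3 ,$$
and, for $\xi,\zeta\ge0$,
$$\begin{aligned}
Z(+\xi,+\zeta)&=(\zeta+r\xi)^3, & Z(+\xi,-\zeta)&=W(\xi,\zeta),\\
Z(-\xi,+\zeta)&=\xi^3+\zeta^3, & Z(-\xi,-\zeta)&=\kappa\xi^3+H(\zeta-\xi).
\end{aligned}$$
The function $Z$ is not continuous across all the axes. We therefore give every vanishing $v_n(j)$ a fixed sign, and its negative the opposite sign. The estimates below hold for any such choice.

The Lyapunov function is
$$E_n=\sum_{j+n\ \rm even}\big[Z(b,c)+Z(-b,-a)\big].$$
In the limit of small slopes it becomes $\sum|v_{n-1}|^3+\sum|v_n|^3$, so it plays the role of an entropy for a difference scheme [9].

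For $b$ of sign $+$ we have $Z(-b,-a)\ge\kappa b^3$. We also have $Z(b,c)\ge(h\omega-\kappa)b^3$, because $h\omega-\kappa=-h(1-r-r^2)<0$. The other sign is symmetric. Consequently
$$h\omega\sum|v_{n-1}|^3\le E_n\le K\Big(\sum|v_{n-1}|^3+\sum|v_n|^3\Big), \tag{4}$$
with $K$ independent of $L$.

Grouping the terms of $E_{n+1}$ by their newer variable, we get $E_n-E_{n+1}=\sum_jD$, where
$$D=Z(b,c)+Z(-b,-a)-Z(a,b')-Z(-c,-b').$$

**Lemma.** *There is $c_0>0$, depending only on $C$ and $r$, such that (3) implies*
$$D\ge c_0\big((b-c^+)^+\big)^3\ \text{ if $b$ has sign }+,\qquad D\ge c_0\big((|b|-a^-)^+\big)^3\ \text{ if $b$ has sign }-.$$

### 4.3 Proof of the lemma

Both (3) and $D$ are invariant under $(a,b,c,b')\to(-c,-b,-a,-b')$, so we assume that $b$ has sign $+$. We repeatedly use Jensen's inequality in the form
$$\Big(\sum t_ks_k\Big)^3\le\Big(\sum t_k\Big)^2\sum t_ks_k^3\qquad(t_k,s_k\ge0).$$

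**Relations between the constants.** Since $C+p=1+r$, the cubic on the left below has a double root at $c=b$:
$$(c+rb)^3+\kappa(b^3-c^3)-(Cb+pc)^3=(c-b)^2(d_1b+d_2c). \tag{5}$$
Here $d_1=r^3+\kappa-C^3$ and $d_2=\eta-p^3$. We claim that
$$\eta>r\omega>3r^2,\qquad d_1>3rh,\qquad d_2\ge hC^2\eta . \tag{6}$$
The first holds because $\eta>1-(1-2r)(1+r)^2=r\omega$. The second follows from $d_1=h[1+2r-C(C+r)]$ and $C(C+r)<1-r$. For the third,
$$d_2/h-\eta=p(p-2r-r^2)\ge-pr^2,$$
while $(1-C^2)\eta\ge(p-r)\,3r^2\ge pr^2$.

We now go through the eight sign patterns of $(a,c,b')$. When their signs are negative we write $a=-s$, $c=-m$ and $b'=-t$.

**Signs $(+,+,+)$.** Here $b'+ra=Cb+pc$, so (5) gives
$$D=(c-b)^2(d_1b+d_2c)+H(a-b)-H(b'-c).$$
We have $b'-c=h(b-c)+r(b-a)$, and $H$ is convex and homogeneous of degree three. Hence
$$H(b'-c)\le C^2hH(b-c)+C^2rH(b-a).$$
The last term is at most $H(a-b)$, because $C^2rB=3r^2\le\eta$ and $C^2r\eta\le B$. If $c\ge b$ we obtain $D\ge(d_2-hC^2\eta)(c-b)^3\ge0$. If $c<b$ we obtain $D\ge(d_1-3rh)(b-c)^3$.

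**Signs $(-,+,+)$.** Here $0\le b'\le Cb+pc$ and
$$D=(c+rb)^3+b^3-\kappa c^3-b'^3-H(b'-c).$$
This is concave in $b'$, so it suffices to check the endpoints. At $b'=0$ it is at least $b^3$. At $b'=Cb+pc$ it equals the expression of the previous case with $a=0$.

**Signs $(+,-,+)$.** Here $b'+ra=Cb+rm$, and
$$D=h\omega b^3+(\omega-r)m^3+H(a-b)-W(m,b').$$
Since $C+r<1$ and $b'=hb+r(b-a)+rm$, Jensen's inequality gives
$$(Cm+rb')^3\le Cm^3+rb'^3,\qquad b'^3\le(C+r)^2hb^3+r\big((b-a)^+\big)^3+rm^3 .$$
Therefore
$$D\ge\big[1-(C+r)^2\big]h\omega\,b^3+(\eta-r\omega)\big((b-a)^+\big)^3+\big[\omega(1-C)-C-r+\kappa\big]m^3 .$$
The last bracket equals $r(1+r)(p-2r)$. All three coefficients are thus positive.

**Signs $(-,-,+)$.** Here $0\le b'\le Cb+rm$ and
$$D=W(b,m)+b^3-b'^3-W(m,b').$$
This decreases with $b'$. At the upper endpoint it equals the expression of the previous case with $a=0$.

**Signs $(-,-,-)$.** Put $y=t+rm=ps-Cb$, so that $rm\le y\le ps$. On this interval
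$$y^3+\eta(s-y+rm)^3\le\eta s^3+rm^3 . \tag{7}$$
Indeed, the left side is convex in $y$, and the bound is clear at $y=rm$. At $y=ps$, Jensen's inequality and (6) give $\eta(hs+rm)^3\le d_2s^3+rm^3$, and $p^3+d_2=\eta$. Using (7),
$$D=W(b,m)+b^3+\eta s^3-\eta(s-t)^3-y^3\ge W(b,m)+b^3-rm^3\ge\eta b^3 .$$

**Signs $(-,+,-)$.** Here $0\le t\le ps$. By (7) with $m=0$,
$$D=(c+rb)^3-c^3+b^3+\eta s^3-\eta(s-t)^3-t^3\ge b^3 .$$

**Signs $(+,+,-)$ and $(+,-,-)$.** Only these two cases use $h\ge C/7$ rather than $h>0$. Put $y=ra-Cb$. Then $0\le t\le y$ and $a\ge b$. The two expressions are, respectively,
$$D=(c+rb)^3-c^3+\kappa b^3+B(a-b)^3-W(a,t)-t^3,$$
$$D=W(b,m)+\kappa b^3+B(a-b)^3-W(a,t)-y^3 .$$
Since $d_1$ and $h\omega$ both exceed $3rh$, each expression is at least
$$D_*=(C^3+3rh)b^3+B(a-b)^3-W(a,y)-y^3 .$$

Set $\rho=h/C\in[1/7,1)$, and substitute $b=ru/C$ and $y=rz$. Then $u,z\ge0$, $a=u+z$ and $a-b=\rho u+z$. We have
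$$\frac{B}{r^2}\ge\frac{3}{r(1-r)^2}>20,\qquad W(1,0)=r^3-d_1+h\omega\le r^2(r+2h).$$
Expanding $W$, we find
$$\begin{aligned}
D_*/r^2\ge{}&\big[r+3\rho(1-\rho)^2\big]u^3+20(\rho u+z)^3-(r+2h)(u+z)^3\\
&-3C^2(u+z)^2z-3Cr^2(u+z)z^2-r(1+2r+2r^2+r^3)z^3 .
\end{aligned}$$

From $C(2-\rho)=C+r<1$ we get $C\le(1+\rho)/2$. Hence
$$2h\le\rho(1+\rho),\qquad r+2h=C(1+\rho)\le\tfrac12(1+\rho)^2 .$$
Also $r<1/2$ and $Cr^2\le1/8$. The coefficient of $z^3$ is then at least $20-2-3-1-2>0$. The coefficients of $u^3$, $u^2z$ and $uz^2$ are at least
$$\rho(2-7\rho+23\rho^2),\qquad 60\rho^2-\tfrac94(1+\rho)^2,\qquad 60\rho-3(1+\rho)^2-\tfrac38 .$$
These three functions increase on $[1/7,1]$. Their values at $1/7$ are $72/343$, $-12/7$, and a number larger than $4$. Finally, $\frac15u^2-\frac{12}7uz+4z^2\ge0$, because $144/49<16/5$. Therefore
$$D_*\ge\Big(\tfrac{72}{343}-\tfrac15\Big)r^2u^3,$$
which is a positive multiple of $b^3$. This proves the lemma. ∎

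### 4.4 Decay of the perturbations

By the lemma, $E_n$ does not increase. Put $e=\big((E_n-E_{n+L})/c_0\big)^{1/3}$. Each local term $D$ in these $L$ steps is at most $c_0e^3$. So, for $n-1\le k\le n+L-2$,
$$v_{k+1}(j+1)^+\ge v_k(j)^+-e,\qquad v_{k+1}(j-1)^-\ge v_k(j)^--e .$$
In words, positive gradients travel to the right and negative ones to the left, each losing at most $e$ per step.

Take $k=n-1$ or $k=n$, and follow the largest and the smallest entry of $v_k$ in this way. Their distance is even, so they reach the same site in fewer than $L/2$ steps. At that site either $v^+$ or $v^-$ vanishes. Hence
$$\min\big(\max v_k^+,\ \max v_k^-\big)\le Le .$$
Since $v_k$ has zero sum, $\max|v_k|\le L^2e$. Now (4) gives
$$E_n\le(K/c_0)\,L^7\,(E_n-E_{n+L}).$$
Thus $E_n$ decays geometrically, and by (4) so does $v_n$.

It remains to control the offset between the sublattices. By (2), the mean $\bar x_n$ of $x_n$ satisfies
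$$\bar x_{n+1}-\bar x_n=-C(\bar x_n-\bar x_{n-1})+O(\max|v_n|).$$
As $C<1$, this difference also decays geometrically. All the bounds are proportional to $\|X_1\|$, and part (a) is proved.

### 4.5 Unstable modes

We now return to the exact map (1).

*Part (b): a mode of period three.* If $r\le0$, then $C\le1$, so $C+r>1$ forces $r>0$. Let $x_n(i)=Q_n$ when $3$ divides $i$, and $x_n(i)=P_n>Q_n$ otherwise. The dynamics preserves this form. By the mean value theorem, the gap $\delta_n=P_n-Q_n$ obeys
$$\delta_{n+1}=G(P_{n-1},Q_n,P_n)-G(Q_{n-1},P_n,P_n)=\tilde C\delta_{n-1}+\tilde r\delta_n ,$$
where $\tilde C$ and $\tilde r$ differ from $C$ and $r$ by $O(\|X_n\|)$. In a fixed neighborhood of the chessboard both coefficients are positive and their sum exceeds a constant larger than one. Positive initial gaps, however small, therefore grow until the orbit leaves this neighborhood.

*Part (c): a traveling sawtooth.* Now $p>1$. Put $M=L/2$ and use the moving frame $u_n(k)=x_n(2k-n)$, with $k\in\mathbb Z_M$. The value $u_{n+1}(k)$ is computed from $u_{n-1}(k-1)$ and the neighboring delays $u_n(k-1)$ and $u_n(k)$.

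We look for a solution of (2) of the form $u_n(k)=\lambda^nU(k)$, with $U>0$ and $1<\lambda<p$. Write $\tau=(\lambda-1)(1+C/\lambda)$. The ratio $U(k)/U(k-1)$ must equal
$$R_+=1+\frac{\tau}{p-\lambda}\ \text{ at a rise},\qquad R_-=1-\frac{\tau}{\lambda+r}\ \text{ at a fall},$$
and indeed $R_+>1>R_->0$. A profile with one rise and $M-1$ falls closes around the ring if $R_+R_-^{M-1}=1$. This product diverges as $\lambda\uparrow p$. As $\lambda\downarrow1$, its logarithm is
$$\tau\Big[\frac1{r-C}-\frac{M-1}{1+r}+o(1)\Big],$$
which is negative under the hypothesis on $L$. So a solution with $\lambda>1$ exists.

We transfer it to the exact map by the Lyapunov–Perron method. Freeze the ordering of $U$, which has no ties between adjacent entries. In the moving frame the exact map becomes a $C^2$ map $z\mapsto Az+R(z)$, with $R(z)=O(|z|^2)$. The sawtooth is an eigenvector $z_*$ of $A$ with eigenvalue $\lambda$.

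Choose $\mu\in(\lambda,\lambda^2)$ different from the moduli of all eigenvalues of $A$. On sequences $(\xi_n)_{n\le0}$ with norm $\sup\mu^{-n}|\xi_n|$, the operator $\xi_{n+1}-A\xi_n$ then has a bounded right inverse. For small $\sigma>0$, the contraction principle solves
$$\xi_{n+1}-A\xi_n=R(\sigma\lambda^nz_*+\xi_n)$$
with $|\xi_n|=O(\sigma^2\mu^n)$. The sequence $\sigma\lambda^nz_*+\xi_n$ has the ordering of $U$ for all $n\le0$, so it is a true orbit. It tends to the chessboard as $n\to-\infty$ and is at a positive distance from it at $n=0$. This completes the proof of the theorem. ∎

### 4.6 The square lattice

On the periodic square lattice, an oscillator of the chessboard receives four pulses. They arrive at the phases $\phi_1=\phi^*$ and $\phi_{k+1}=J(\phi_k)$, with $J(\phi_4)=1-\phi^*$. We make the assumptions of Sect. 2 at these phases. The calculation of Sect. 3.1 now gives the weights
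$$C=\prod_{l=1}^4\big(1+\Delta'(\phi_l)\big),\qquad w_k=-\Delta'(\phi_k)\prod_{l>k}\big(1+\Delta'(\phi_l)\big)$$
for the oscillator's own delay and for the $k$-th pulse. Again they add up to one.

**Proposition.** *If $C<1$ and $w_1+w_4<0$, the chessboard on $\mathbb Z_L^2$ is unstable whenever $4$ divides $L$.*

*Proof.* Give the delay $P_n$ to the columns congruent to $0$ or $1$ modulo $4$, and the delay $Q_n<P_n$ to the others. This form is preserved. The ordered delays of the neighbors are $(Q_n,P_n,P_n,P_n)$ in the first kind of column and $(Q_n,Q_n,Q_n,P_n)$ in the second. The gap therefore obeys
$$\delta_{n+1}=\tilde C\delta_{n-1}+(\tilde w_2+\tilde w_3)\delta_n ,$$
with tildes as in Sect. 4.5. Since $w_2+w_3>1-C>0$, it grows as in part (b). ∎

For any $C\in(0,1)$ and $0<r<C$, take
$$w_1=-r,\qquad w_2=w_3=\tfrac12(1-C)+\tfrac14r,\qquad w_4=\tfrac12r .$$
These weights arise from the slopes given by $1+\Delta'(\phi_k)=S_{k-1}/S_k$, where $S_k=C+w_1+\dots+w_k>0$. The slopes of a PRC at four distinct phases can be prescribed independently of its values there, so such a curve exists. Three of the slopes are negative, and the remaining one, $r/(C-r)$, is as small as we please. Nevertheless the chessboard is unstable. In two dimensions, then, no positive bound on $r$ in terms of $C$ alone guarantees stability.

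## 5. Conclusions

On a ring, the chessboard tolerates a rising PRC at one of its two pulses, although some of the order-dependent matrices are then unstable. If neither slope is below $-3/5$, this tolerance ends exactly at $C+r=1$, where a mode of period three becomes neutral. For steeper curves a traveling sawtooth sets a second limit, $r=C$. That limit is attained for every $C<1/2$, since the chessboard is stable at $r=C$ and unstable on large rings beyond it. The agreement between one and two dimensions found in [2] for monotone curves does not extend to non-monotone ones.

We have not decided the strip $6C/7<r<C$, $C+r<1$, which is one thirteenth of the triangle $0<r<\min(C,1-C)$. We expect stability there, but have no proof. The nonlinear behavior on the line $C+r=1$ and the exact region of stability on the square lattice also remain open.
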